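# MuonCode: Parity Shards and the Optimal Partition Error of Distributed Muon Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When a weight matrix is split over $M$ devices and each device orthogonalizes only its own shard, the guarantee for Muon degrades by a factor $\sqrt M$. MuonBP and MuonMix work around this partition error with periodic gathers and sign updates. We determine how small the error can be made. If the devices together store exactly as many numbers as the matrix has entries, every linear layout and every local update rule loses a factor $\Omega(\sqrt M)$. Any fixed fraction $\varepsilon$ of spare storage changes the answer. We propose MuonCode, which stores the matrix in a fixed tight frame and orthogonalizes the coded shards independently. For an $a\times b$ matrix with $a\ge b$, its error factor is $O_\varepsilon(\max\{1,(Mb/a)^{1/4}\})$ for all gradients at once. This is $M^{1/4}$ for square matrices and a constant when $a\ge Mb$. At the same storage, no layout with any choice of local linear minimization oracles (LMOs) achieves a better order, and arbitrary bounded local rules gain at most a polylogarithmic factor. We also prove that the error factor determines the worst-case iteration count of block-periodic LMO methods, for every synchronization period. The main tool is a Kashin-type theorem for the nuclear norm.

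## 1 Introduction

Muon (Jordan et al., 2024) moves each hidden weight matrix along the polar factor of its momentum. Under tensor parallelism (TP) or fully sharded data parallelism (FSDP), the momentum is spread over an $r\times c$ grid of $M=rc$ devices, and its polar factor depends on all of the shards. Orthogonalizing the shards separately needs no communication, but costs a factor $\sqrt{rc}$ in the convergence bound (Khaled et al., 2025).

MuonMix (Anonymous, 2026) treats this factor as the central obstacle. It observes that the sign update is unchanged by partitioning, and it assigns each layer either the sign geometry or the spectral one. This leaves two questions. Does the factor reflect slower optimization, or only a loose analysis? And how close to the spectral update can an update be if, like the sign, it is computed exactly from local shards?

**Our approach.** We keep the local optimizer and change what the devices store. MuonCode writes $\mathbf W=\mathbf F^\top\mathbf Z\mathbf F'$, where $\mathbf F$ and $\mathbf F'$ are fixed matrices with orthonormal columns, and shards the slightly larger matrix $\mathbf Z$. The gradient with respect to $\mathbf Z$ then satisfies parity constraints. These force its singular values to spread over the shards, which excludes the gradients on which blockwise orthogonalization is weakest. We measure partition error by a *distortion* $D\ge1$. It equals $1$ for Muon and $\sqrt{rc}$ for the local step of MuonBP. Our contributions are as follows.

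- We show that orthogonalizing coded shards is, up to a constant and for every gradient, steepest descent in a unitarily invariant norm that depends only on the shard size (Theorem 1). The resulting stochastic rate does not involve the number of devices (Theorem 2).
- We prove that a block-periodic LMO method with period $p$ needs $\Theta(\min\{p,D^2\})$ times as many iterations as Muon in the worst case, under the best step sizes and momenta (Theorem 3).
- We prove matching lower bounds on $D$ over all linear layouts, with and without spare storage (Theorem 4). Table 1 shows the resulting optimal orders.

**Table 1:** Optimal orders over all layouts and local LMOs for an $a\times b$ matrix (Corollary 1).

| Numbers per device | Shape | Distortion | Iterations relative to Muon | Attained by |
|---|---|---|---|---|
| $ab/M$ | any | $\sqrt M$ | $\min\{p,M\}$ | MuonBP |
| $(1+O(\varepsilon))ab/M$ | $a=b$ | $M^{1/4}$ | $\min\{p,\sqrt M\}$ | MuonCode |
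| $(1+O(\varepsilon))ab/M$ | $a\ge Mb$ | $1$ | $1$ | MuonCode |

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Distributed Muon.** Boreiko et al. (2025) and Tang et al. (2026) orthogonalize blocks independently. MuonBP (Khaled et al., 2025) adds a full step every $p$ iterations, and its analysis gives the upper bound in the first row of Table 1. Muon-LoGo (Shen & Li, 2026) triggers full steps from scalar statistics. Liu et al. (2026) characterize when blockwise orthogonalization of row shards is exact. Dion (Ahn et al., 2025) communicates low-rank factors, and MatrixFSDP (Gao et al., 2026) gives each whole matrix to one device. We know of no earlier shard-local method that improves the order $\sqrt M$ for all gradients with storage $O(ab/M)$ per device.

**LMO-based optimization.** Muon and Signum are instances of one LMO template (Pethick et al., 2025). MuonMix and Naganuma et al. (2026) choose between them layer by layer. Dobb (Fong et al., 2026) takes signs in adaptive block-diagonal bases. Given Theorem 1, our stochastic analysis is the standard one for normalized momentum (Cutkosky & Mehta, 2020; Kovalev, 2025). Our iteration lower bound combines two one-dimensional constant-gradient constructions of the kind used by Chewi et al. (2023).

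**Sketching.** Li & Woodruff (2017) estimate the nuclear norm of an $n\times n$ matrix within a factor $D$ from a two-sided sketch of size about $n^2/D^4$. The exponent $1/4$ appears there, and our Lemma A.2 is a form of their one-sided estimate. Their guarantee concerns a matrix chosen independently of the sketch. In training, every gradient after the first depends on the layout, so we need one layout that works for all matrices. Our lower bounds use a theorem of Talagrand (1992) and a spiked Gaussian model as in Li & Woodruff (2016).

**Frames and codes.** For vectors, Lemma A.1 is the theorem of Kashin (1977), sharpened by Garnaev & Gluskin (1984). Our proof adapts the sorting argument of Candès et al. (2006) to singular values. Its intermediate statement is a quantitative relative of subspace designs (Guruswami & Xing, 2013), robust versions of which are studied by Apers et al. (2026). Karakus et al. (2019) use redundant parameterizations in model-parallel optimization to tolerate stragglers.

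### 2.2 Preliminaries

**Notation.** We write $\|\cdot\|_{\rm sp}$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. An *isometry* is a matrix with orthonormal columns. $\mathrm{Ortho}(G)$ is a fixed choice of maximizer of $\langle G,X\rangle$ over $\|X\|_{\rm sp}\le1$. All LMOs are exact, and $C$ denotes an absolute constant. For an integer $k\ge1$, define
$$\|G\|_{(k)}=\max\{\langle G,X\rangle:\ \|X\|_{\rm sp}\le1,\ \|X\|_F\le\sqrt k\}.$$
By duality, this is the largest seminorm bounded by both $\|\cdot\|_*$ and $\sqrt k\|\cdot\|_F$. It is at least the sum of the top $k$ singular values. Scaling the polar factor of $G\neq0$ gives
$$\|G\|_{(k)}\ge\min\{1,\sqrt{k/\operatorname{rank}G}\}\,\|G\|_*.\tag{1}$$

**Local schemes.** A *layout* with shard size $s$ is a family of linear maps $A_1,\dots,A_M:\mathbb R^{a\times b}\to\mathbb R^s$. Device $m$ stores $z_m\in\mathbb R^s$, and the weight is $\mathbf W=\sum_mA_m^*z_m$. If the gradient in $\mathbf W$ is $G$, the device sees $A_mG$. A *local scheme* is a layout together with measurable rules $\phi_m:\mathbb R^s\to\mathbb R^s$. Its update direction, assumed bounded and not identically zero, is
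$$X(G)=\sum_{m=1}^M X_m(G),\qquad X_m(G)=A_m^*\phi_m(A_mG).$$
Let $\theta_n$ be the infimum of $\langle G,X(G)\rangle/\|G\|_*$ over nonzero $G$ of rank at most $n$. The *distortion* is
$$D=\sup_G\|X(G)\|_{\rm sp}\,\big/\,\theta_{\min(a,b)},$$
with $D=\infty$ if the denominator is not positive. The scheme is *normalized* if $\|X(G)\|_{\rm sp}\le1$ for all $G$.

**LMO schemes.** In an *LMO scheme*, $\phi_m(y)$ maximizes $\langle y,z\rangle$ over a compact, convex, origin-symmetric set $\mathcal K_m$. This covers orthogonalization, signs, row normalization and their nonnegative combinations, chosen separately on each device. The gain $h(G)=\langle G,X(G)\rangle$ is then a seminorm, and
$$\langle G',X(G)\rangle\le h(G')\quad\text{for all }G,G'.\tag{2}$$
Hence $\sup_G\|X(G)\|_{\rm sp}=\max_{\|G\|_*=1}h(G)$, and $D$ is the ratio of the largest to the smallest value of $h$ on the nuclear unit sphere. The two local steps of MuonMix have $D=\sqrt{rc}$ (spectral) and $D=\sqrt{ab}$ (sign).

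**Block-periodic methods.** Given a scheme and gradients $\mathbf G_t$, set $\mathbf B_0=\mathbf G_0$, $\mathbf B_t=\mu_t\mathbf B_{t-1}+(1-\mu_t)\mathbf G_t$, and
$$\mathbf W_{t+1}=\mathbf W_t-\eta_t\begin{cases}\mathrm{Ortho}(\mathbf B_t),&p\text{ divides }t,\\ X(\mathbf B_t),&\text{otherwise.}\end{cases}\tag{3}$$
The choice $p=\infty$ means that every step is local.

## 3 Proposed Algorithm

### 3.1 Algorithm Description

Take an $r\times c$ grid of shards of shape $k_1\times k_2$, and put $k=\min(k_1,k_2)$. Let $\mathbf F\in\mathbb R^{rk_1\times a}$ and $\mathbf F'\in\mathbb R^{ck_2\times b}$ be isometries, with row blocks $\mathbf F_i$ and $\mathbf F'_j$ of heights $k_1$ and $k_2$. MuonCode is the LMO scheme
$$X(G)=\frac1{\sqrt M}\sum_{i,j}\mathbf F_i^\top\,\mathrm{Ortho}(\mathbf F_iG\mathbf F_j'^\top)\,\mathbf F_j',\qquad h(G)=\frac1{\sqrt M}\sum_{i,j}\|\mathbf F_iG\mathbf F_j'^\top\|_*.\tag{4}$$

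Fix $\varepsilon\in(0,1/2]$. To *code the rows*, we require $a\le(1-\varepsilon)rk_1$, draw a Gaussian matrix $\Gamma$ with $\lceil\varepsilon rk_1\rceil$ rows and $rk_1$ columns, and choose $\mathbf F$ with $\Gamma\mathbf F=0$. Columns are coded in the same way. The draw is made once, before training.

> **Algorithm 1: MuonCode** (one layer, $p=\infty$)
>
> Device $(i,j)$ starts from $\mathbf Z_0^{ij}=\mathbf F_i\mathbf W_0\mathbf F_j'^\top$. For $t=0,\dots,T-1$:
>
> 1. Run the forward and backward passes with $\mathbf W_t=\mathbf F^\top\mathbf Z_t\mathbf F'$. Device $(i,j)$ obtains its shard $\mathbf G_t^{ij}=\mathbf F_i\mathbf G_t\mathbf F_j'^\top$ of the gradient in $\mathbf Z$.
> 2. Locally, set $\mathbf B_t^{ij}\leftarrow\mu\mathbf B_{t-1}^{ij}+(1-\mu)\mathbf G_t^{ij}$, with $\mathbf B_0^{ij}=\mathbf G_0^{ij}$.
> 3. Locally, set $\mathbf Z_{t+1}^{ij}\leftarrow\mathbf Z_t^{ij}-\eta M^{-1/2}\,\mathrm{Ortho}(\mathbf B_t^{ij})$.

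For finite $p$, a full step gathers the momentum and scatters $\mathbf F\,\mathrm{Ortho}(\mathbf B_t)\mathbf F'^\top$.

**Communication cost.** Steps 2 and 3 send nothing. The usual parameter and gradient collectives grow by a factor $1+O(\varepsilon)$. The frames act on activations, so they are applied locally whenever the coded activation axis is held whole, as it is under FSDP. Coding an activation axis that TP splits would require a reduction; Theorem 1(b) needs only one coded axis.

A frame with $N$ rows is represented by $\lceil\varepsilon N\rceil$ Householder reflections and costs $O(N\lceil\varepsilon N\rceil)$ operations per vector. It is shared by all layers of the same shape and is not counted in $s$.

### 3.2 Convergence Analysis

Put $\gamma=c_0\sqrt\varepsilon/\log^{3/2}(e/\varepsilon)$, where $c_0>0$ is an absolute constant.

**Theorem 1 (Partition error of MuonCode).** *The scheme (4) is normalized and satisfies $h\le\|\cdot\|_{(k)}$. With probability at least $0.99$ over the code, the following hold simultaneously for all $G\in\mathbb R^{a\times b}$.*

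*(a) If rows and columns are both coded, then*
$$\frac{\gamma^2}{16}\|G\|_{(k)}\le h(G)\le\|G\|_{(k)}.$$

*(b) If the rows are coded and $\mathbf F'$ is any isometry, then*
$$h(G)\ge\frac\gamma4\sqrt{\frac{k}{ck_2}}\,\|G\|_*,\qquad\text{so}\qquad D\le\frac4\gamma\sqrt{\frac{ck_2}{k}}.$$

Part (a) loses only a constant whenever the top $k$ singular values carry a constant share of $\|G\|_*$. In part (b), square shards on a square grid give $D\le4M^{1/4}/\gamma$. Row shards with $k_1\ge k_2=b$ and $c=1$ give $D\le4/\gamma$ for any number of devices.

Now consider $H$ layers $\mathbf x=(\mathbf W^1,\dots,\mathbf W^H)$, with gains $h_\ell$ and shard parameters $k_\ell$. Suppose $f(\mathbf x_0)-\inf f\le\Delta$, where $\Delta>0$.

**Assumption 1 (Spectral smoothness).** *For some $L>0$ and all $\mathbf x,\mathbf y$, $\ \sum_\ell\|\nabla_\ell f(\mathbf x)-\nabla_\ell f(\mathbf y)\|_*\le L\max_\ell\|\mathbf x^\ell-\mathbf y^\ell\|_{\rm sp}$.*

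**Assumption 2 (Bounded variance).** *Given the past, $\mathbf G_t^\ell$ is unbiased for $\nabla_\ell f(\mathbf x_t)$ and $\mathbb E\|\mathbf G_t^\ell-\nabla_\ell f(\mathbf x_t)\|_F^2\le\sigma_\ell^2$.*

Assumption 1 allows coupled layers and involves no block smoothness constant.

**Theorem 2 (Convergence of MuonCode).** *Suppose Assumptions 1 and 2 hold, and let $\bar\sigma=\sum_\ell\sqrt{k_\ell}\,\sigma_\ell$. Run Algorithm 1 on every layer with $1-\mu=\min\{1,\sqrt{L\Delta}/(\bar\sigma\sqrt T)\}$ and $\eta=\sqrt{\Delta(1-\mu)/(LT)}$. Then*
$$\frac1T\sum_{t<T}\sum_{\ell=1}^H\mathbb E\,h_\ell(\nabla_\ell f(\mathbf x_t))\le7\sqrt{\frac{L\Delta}T}+5\Big(\frac{L\Delta\bar\sigma^2}T\Big)^{1/4}+\frac{2\bar\sigma^2}{\sqrt{L\Delta T}}.$$

**Discussions.** By Theorem 1(a), the same bound times $16/\gamma^2$ holds for $\sum_\ell\|\nabla_\ell f\|_{(k_\ell)}$. It depends on the partition only through the shard sizes. If every layer has row shards at least as tall as they are wide, the bound times $4/\gamma$ holds for $\sum_\ell\|\nabla_\ell f\|_*$. Up to that factor, this is the rate that the same analysis gives for unsharded Muon, and it needs no full steps.

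### 3.3 Distortion Determines the Rate

The next theorem shows that distortion is the right criterion for choosing a scheme. It concerns a single matrix with exact gradients.

**Theorem 3 (Exact rate of block-periodic LMO methods).** *Fix an LMO scheme with distortion $D$, a period $1\le p\le\infty$ and a horizon $T$. Put $\Lambda=1+T/p+T/D^2$. The iterates (3) satisfy*
$$\frac{L\Delta}{800\,\Lambda}\ \le\ \inf_{(\eta_t,\mu_t)}\ \sup_f\ \min_{t<T}\|\nabla f(\mathbf W_t)\|_*^2\ \le\ \frac{6L\Delta}{\Lambda}.$$
*The supremum is over $f$ satisfying Assumption 1 and $f(\mathbf W_0)-\inf f\le\Delta$. The infimum is over all deterministic rules that choose $\eta_t,\mu_t$ from the gradients seen so far.*

So the partition error is a real slowdown. Since an objective may depend on just one layer, no layer assignment in MuonMix improves the worst-case factor $\min\{p,M\}$.

## 4 Lower Bounds

**Theorem 4 (Limits of local schemes).** *Consider a normalized local scheme with $M$ devices and shard size $s$, and let $1\le n\le\min(a,b)$.*

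*(a) If $Ms\le ab$, then $D\ge\sqrt M/3$.*

*(b) For an LMO scheme with any number of devices, $\theta_n\le Cs^{1/4}/\sqrt n$.*

*(c) For arbitrary rules with $\sup_{m,G}\|X_m(G)\|_{\rm sp}\le\beta$, where $\beta\ge1$,*
$$\theta_n\le C\log^{3/2}(2M\beta)\,s^{1/4}/\sqrt n .$$

With square shards, Theorem 1(a) and (1) give $\theta_n\ge\frac{\gamma^2}{16}\min\{1,s^{1/4}/\sqrt n\}$. Thus a single code is optimal among LMO schemes at every rank. This remains true against competitors with arbitrarily many devices of the same size.

**Corollary 1 (Optimal cost of sharding).** *Let $a\ge b$, let $M$ be a power of two dividing $ab$, and assume $ab/M\ge\varepsilon^{-2}$ and $\delta^2\le L\Delta/1600$. With exact gradients, optimize over layouts, local LMOs, step sizes and momenta. The worst-case number of iterations of (3) needed to reach $\|\nabla f\|_*\le\delta$ is*
$$\Theta\Big(\min\{p,M\}\frac{L\Delta}{\delta^2}\Big)\quad\text{if }s=\frac{ab}M,$$
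$$\Theta_\varepsilon\Big(\min\Big\{p,\max\big\{1,\sqrt{Mb/a}\big\}\Big\}\frac{L\Delta}{\delta^2}\Big)\quad\text{if }s=\Big\lfloor(1+7\varepsilon)\frac{ab}M\Big\rfloor.$$

*Proof.* By Theorem 3, it suffices to find the optimal order of $D^2$. The lower bounds follow from $D\ge1$ and Theorem 4(a,b), after scaling so that $\sup_G\|X(G)\|_{\rm sp}=1$. The ordinary grid attains $D^2=M$.

For the second case, take $c=1$ if $Mb\le a$. Otherwise take the power of two with $c\le\sqrt{Mb/a}<2c$. Put $r=M/c$, $k_1=\lceil a/((1-\varepsilon)r)\rceil$ and $k_2=\lceil b/c\rceil$. Then $a/r\ge\frac12\sqrt{ab/M}$, and either $Mb\le a$ or $b/c\ge\sqrt{ab/M}$. Hence $k_1\le(1+4\varepsilon)a/r$ and $k_2\le(1+\varepsilon)b/c$, so $k_1k_2\le s$. Theorem 1(b) gives $D^2\le48\gamma^{-2}\max\{1,\sqrt{Mb/a}\}$. ∎

**Rescaling the shards does not replace coding.** On an ordinary grid with large enough shards, let shard $(i,j)$ of $G$ be $e_je_i^\top+e_0e_0^\top$. Then $\|G\|_*=M+\sqrt M$. Weight the sign or orthogonalized update of each shard by any $\omega_{ij}\ge0$, even one chosen with full knowledge of $G$. The gain is $2\sum\omega_{ij}$, while the $e_0$ entries force spectral norm at least $\sum\omega_{ij}/\sqrt M$. The loss is still at least $\sqrt M/2$.

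## 5 Conclusion

The factor $\sqrt M$ is unavoidable for local updates when storage is exact. With any fixed fraction of spare storage, the optimal factor for LMO schemes falls to $M^{1/4}$ for square matrices and to a constant for sufficiently tall ones. The iteration count improves accordingly when full steps are rare or absent.

The results have three limitations. They are asymptotic: we ran no experiments, and the unoptimized constant $c_0$ is too small to certify a gain at current device counts. The frames are dense and random, and fast structured frames would be needed for very tall layers. Finally, the iteration lower bound covers the methods (3), and does not cover optimizers with other internal state.

# Appendix

A *Gaussian matrix* has independent standard normal entries. We use four standard facts (see Vershynin, 2018).

- **(G1)** A $\kappa$-Lipschitz function of a Gaussian matrix has variance at most $\kappa^2$. Each one-sided deviation of size $t$ from its mean has probability at most $e^{-t^2/(2\kappa^2)}$.
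- **(G2)** If $\Gamma$ is Gaussian with $d$ rows, then $\mathbb E\|\Gamma E\|_{\rm sp}\le\sqrt d\|E\|_{\rm sp}+\|E\|_F$. If $Q$ is an isometry with $q\le d$ columns, then $\mathbb E\sigma_{\min}(\Gamma Q)\ge\sqrt d-\sqrt q$.
- **(G3)** A subset of the unit ball of a $\nu$-dimensional normed space contains an $\alpha$-net of size at most $(1+2/\alpha)^\nu$.
- **(G4)** Dudley's bound: $\mathbb E\sup_{X\in\mathcal T}\langle\Gamma,X\rangle\le C\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,\alpha)}\,d\alpha$, where $\mathcal N$ is the covering number in Frobenius norm.

## A Proof of Theorem 1

### A.1 A Kashin Theorem for the Nuclear Norm

**Lemma A.1.** *Split $N=Rk$ coordinates into $R$ blocks of size $k$. Let $\Gamma$ be a $d\times N$ Gaussian matrix with $d=\lceil\varepsilon N\rceil$. With probability at least $0.999$, every matrix $Y$ with $\Gamma Y=0$ and $\operatorname{rank}Y\le k$ has row blocks $Y_i$ satisfying*
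$$\sum_{i=1}^R\|Y_i\|_*\ge\gamma\sqrt R\,\|Y\|_*.$$

When $\varepsilon R\ge1$, the dependence on $\varepsilon$ is optimal up to the logarithm. Indeed, the kernel of any $d\times N$ matrix contains a nonzero vector supported on at most $\lfloor d/k\rfloor+1$ blocks.

*Proof.* Let $\lambda=\log(e/\varepsilon)$, $u=\lfloor\varepsilon R/(1000\lambda)\rfloor$ and $c_0=1/24000$. If $u=0$, then $\gamma\sqrt R\le1$ and the triangle inequality suffices. Otherwise
$$d\ge1000,\qquad u\ge\frac{\varepsilon R}{2000\lambda},\qquad\log\frac{2eR}u\le11\lambda,\qquad\lambda ku\le\frac d{1000}.\tag{A.1}$$

**Step 1: two uniform estimates.** For $1\le j\le k$, put $q=uj$, so that $q\le d/16$. Call an $N\times q$ matrix *aligned* if each column is supported in a single block. We claim that, with the stated probability, the following hold for all $j$:
$$\|\Gamma EK\|_*\le6\sqrt{dj}\,\|E\|_{\rm sp}\|K\|_F\quad\text{for aligned }E\text{ and all }K\in\mathbb R^{q\times j},\tag{A.2}$$
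$$\|\Gamma QO\|_*\ge\tfrac14j\sqrt d\quad\text{for aligned isometries }Q\text{ and all }q\times j\text{ isometries }O.\tag{A.3}$$

Both claims are invariant under column permutations of $E$ and $Q$, so we may sort the columns by block. Sorted aligned matrices form a union of $\binom{R+q-1}q\le(2eR/u)^q$ subspaces of dimension $kq$. In each subspace, take a $\frac12$-net of the spectral unit ball and a $\frac1{24}$-net of the isometries, both in spectral norm. By (G3) and (A.1), each of the two families of nets has total size at most
$$(2eR/u)^q\,49^{kq}\le e^{15\lambda kq}\le e^{dj/64}.$$

Define the seminorm $\Phi(E)=\max_O\|\Gamma EO\|_F$. For fixed $E$ with $\|E\|_{\rm sp}\le1$, it is $1$-Lipschitz in $\Gamma$, and its mean is at most $\sqrt j(\sqrt d+\sqrt q)\le2\sqrt{dj}$. Hence $\Phi(E)\le3\sqrt{dj}$ except with probability $e^{-dj/2}$.

For a fixed isometry $Q$, the quantity $\min_O\|\Gamma QO\|_*$ is $\sqrt j$-Lipschitz in $\Gamma$. Its mean is at least $j(\sqrt d-\sqrt q)\ge\frac34j\sqrt d$. It is therefore at least $\frac12j\sqrt d$ except with probability $e^{-dj/32}$.

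These estimates hold on all the nets except with probability $2\sum_{j\ge1}e^{-dj/64}<0.001$. Passing from the $\frac12$-nets to the unit balls gives $\Phi(E)\le6\sqrt{dj}\|E\|_{\rm sp}$. Writing $K=OK'$ with $\|K'\|_F=\|K\|_F$, we obtain (A.2) from $\|\Gamma EOK'\|_*\le\|\Gamma EO\|_F\|K'\|_F$. By (A.2), replacing $Q$ by its nearest net point changes $\|\Gamma QO\|_*$ by at most $\frac14j\sqrt d$. This proves (A.3).

**Step 2: subspaces of the kernel are spread over the blocks.** Let $V$ be an $N\times j$ isometry with $\Gamma V=0$ and $j\le k$. Each block $V_i$ has $j$ singular values. Pool them and sort them as $x_1\ge\dots\ge x_{Rj}$. The corresponding left singular vectors, extended by zero outside their blocks, are orthonormal in $\mathbb R^N$.

Split these vectors, in the sorted order, into groups of $q$. They form aligned matrices $Q_l$ for $0\le l<R/u$, where the last is padded with zero columns if necessary. Each has spectral norm at most $1$, and $Q_0$ is an isometry. With $K_l=Q_l^\top V$,
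$$V=\sum_lQ_lK_l,\qquad \rho:=\sum_{l\ge1}\|K_l\|_F\le\sqrt q\sum_{1\le l<R/u}x_{lq}.$$

Let $O$ be a $q\times j$ isometric polar factor of $K_0$. The singular values $\zeta_i$ of $K_0$ lie in $[0,1]$, so
$$\|O-K_0\|_F^2=\sum_i(1-\zeta_i)^2\le\sum_i(1-\zeta_i^2)=\sum_{l\ge1}\|K_l\|_F^2\le\rho^2.$$
Since $\Gamma V=0$,
$$\Gamma Q_0O=\Gamma Q_0(O-K_0)-\sum_{l\ge1}\Gamma Q_lK_l.$$
Now (A.2) and (A.3) give $\frac14j\sqrt d\le12\sqrt{dj}\,\rho$. Therefore
$$\sum_{1\le l<R/u}x_{luj}\ge\frac1{48\sqrt u}.\tag{A.4}$$

**Step 3: arbitrary singular values.** Let $y_1\ge y_2\ge\dots$ be the pooled singular values of the blocks $Y_i$, padded with zeros. For $j\le\operatorname{rank}Y$, let $V$ consist of the top $j$ left singular vectors of $Y$. Then $V=YJ$ for a matrix $J$ with $\|J\|_{\rm sp}=1/\sigma_j(Y)$. Thus $\Gamma V=0$ and $V_i=Y_iJ$, which gives $y_\nu\ge\sigma_j(Y)x_\nu$ for all $\nu\le Rj$. By (A.4),
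$$\sum_{1\le l<R/u}y_{luj}\ge\frac{\sigma_j(Y)}{48\sqrt u}.$$
Sum this over $j$. Because $y$ is nonincreasing, $\sum_{j\ge1}y_{luj}\le\|y\|_1/(lu)$. Hence
$$\frac{\log(eR/u)}u\sum_i\|Y_i\|_*\ge\frac{\|Y\|_*}{48\sqrt u}.$$
The lemma follows from (A.1) and $48\cdot11\cdot\sqrt{2000}<24000$. ∎

### A.2 From Rank $k$ to Every Rank

**Lemma A.2.** *Let $\Omega$ have $k$ columns and independent $N(0,1/k)$ entries. Then, for every $G$,*
$$\tfrac14\|G\|_{(k)}\le\mathbb E\|G\Omega\|_*\le\|G\|_{(k)}.$$

*Proof.* The middle expression is a seminorm. It is at most $\|G\|_*$ on rank-one matrices, and hence on all matrices. It is also at most $\sqrt k\,\mathbb E\|G\Omega\|_F\le\sqrt k\|G\|_F$. This proves the upper bound.

Let $X$ attain the maximum defining $\|G\|_{(k)}$. Then
$$\|G\|_{(k)}=\mathbb E\langle G\Omega,X\Omega\rangle\le(\mathbb E\|G\Omega\|_*^2)^{1/2}(\mathbb E\|X\Omega\|_{\rm sp}^2)^{1/2}.$$
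By (G2) and (G1), $\mathbb E\|X\Omega\|_{\rm sp}^2\le2^2+1=5$. A seminorm with Lipschitz constant $\kappa$ dominates a linear functional of norm $\kappa$, so its Gaussian mean is at least $\sqrt{2/\pi}\,\kappa$. Thus (G1) gives $\mathbb E\|G\Omega\|_*^2\le(1+\pi/2)(\mathbb E\|G\Omega\|_*)^2$. Finally, $5(1+\pi/2)<16$. ∎

*Proof of Theorem 1.* For unit vectors $v,v'$, Cauchy–Schwarz gives
$$h(vv'^\top)=M^{-1/2}\sum_i\|\mathbf F_iv\|\sum_j\|\mathbf F_j'v'\|\le1.$$
So $h\le\|\cdot\|_*$, and the scheme is normalized by (2). Each shard has rank at most $k$, and the squared Frobenius norms of the shards sum to $\|G\|_F^2$. So $h\le\sqrt k\|\cdot\|_F$, and therefore $h\le\|\cdot\|_{(k)}$.

Assume that the event of Lemma A.1 holds for each coded axis. For any $Y$ with $a$ rows, $\mathbf FY\Omega$ has rank at most $k\le k_1$, and its columns lie in the kernel. Hence
$$\sum_i\|\mathbf F_iY\|_{(k)}\ge\mathbb E\sum_i\|\mathbf F_iY\Omega\|_*\ge\gamma\sqrt r\,\mathbb E\|Y\Omega\|_*\ge\frac\gamma4\sqrt r\,\|Y\|_{(k)}.\tag{A.5}$$
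Taking $Y=G\mathbf F_j'^\top$ and summing over $j$ gives
$$h(G)\ge\frac\gamma{4\sqrt c}\sum_j\|G\mathbf F_j'^\top\|_{(k)}.$$
For (a), apply the analogue of (A.5) for $\mathbf F'$ to $G^\top$. For (b), use (1) with $\operatorname{rank}(G\mathbf F_j'^\top)\le k_2$, together with $\sum_j\|G\mathbf F_j'^\top\|_*\ge\|G\|_*$. ∎

## B Proofs of Theorems 2 and 3

### B.1 Stochastic Upper Bound

Write $h=\sum_\ell h_\ell$, $\alpha=1-\mu$, $e_t=\mathbf G_t-\nabla f(\mathbf x_t)$ and $\hat e_t=\mathbf B_t-\nabla f(\mathbf x_t)$. By linearity, Algorithm 1 performs (3) on each layer, with steps of spectral norm at most $\eta$. Assumption 1 and (2) give
$$f(\mathbf x_{t+1})\le f(\mathbf x_t)-\eta\,h(\nabla f(\mathbf x_t))+2\eta\,h(\hat e_t)+L\eta^2/2.$$
Unrolling the momentum gives
$$\hat e_t=\mu^te_0+\alpha\sum_{i=1}^t\mu^{t-i}e_i+\sum_{i=1}^t\mu^{t-i+1}\big(\nabla f(\mathbf x_{i-1})-\nabla f(\mathbf x_i)\big).$$
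For the noise terms, use $h_\ell\le\sqrt{k_\ell}\|\cdot\|_F$ and the orthogonality of martingale differences. For the last sum, use $h_\ell\le\|\cdot\|_*$. This yields
$$\mathbb Eh(\hat e_t)\le\mu^t\bar\sigma+\sqrt\alpha\,\bar\sigma+L\eta\mu/\alpha.$$
After telescoping, the average in Theorem 2 is at most
$$\frac\Delta{\eta T}+\frac{2L\eta}\alpha+2\sqrt\alpha\,\bar\sigma+\frac{2\bar\sigma}{\alpha T}=3\sqrt{\frac{L\Delta}{\alpha T}}+2\sqrt\alpha\,\bar\sigma+\frac{2\bar\sigma}{\alpha T}.$$
If $\alpha<1$, this equals the sum of the last two terms of the theorem. If $\alpha=1$, then $\bar\sigma\le\sqrt{L\Delta/T}$, and it is at most the first term. ∎

### B.2 Matching Bounds for Block-Periodic Methods

Scale the scheme so that $h$ ranges from $1/D$ to $1$ on the nuclear unit sphere.

**Upper bound.** Smoothness gives $\|\nabla f(\mathbf W_0)\|_*^2\le2L\Delta$. Let $\vartheta_t=1$ on full steps and $\vartheta_t=1/D$ on local steps, and put $S=\sum_{t<T}\vartheta_t^2\ge\max\{T/p,T/D^2\}$.

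If $S>0$, set $\delta^2=2L\Delta/S$, $\mu_t=0$ and $\eta_t=\vartheta_t\delta/L$, as in Khaled et al. (2025). If every gradient had nuclear norm above $\delta$, the total decrease would exceed $\sum_t\vartheta_t^2\delta^2/(2L)=\Delta$, which is impossible. So the smallest squared gradient norm is at most $2L\Delta/\max\{1,S\}\le6L\Delta/\Lambda$.

**Lower bound.** The argument uses only $\min h\le1/D$, so the case $D=\infty$ follows by taking a limit of finite values. Let $\delta^2=L\Delta/(800\Lambda)$. We first construct $G=G_1+G_2$ with
$$\|G\|_*=\delta,\qquad\langle G_1,X(G)\rangle=0,\qquad\|G_1\|_*\le2\delta,\qquad\|G_2\|_*\le20\delta/D.\tag{B.1}$$
If $D\le20$, take any $G$ of norm $\delta$ and $G_1=0$.

Otherwise, choose $P,Q$ of nuclear norm $1$ with $h(P)\le1/D$ and $h(Q)=1$. Put $Y=P+4Q/D$. Then $\|Y\|_*\ge4/5$ and $3/D\le h(Y)\le5/D$. Let $G=\delta Y/\|Y\|_*$ and $X=X(G)$, so that $\langle Y,X\rangle=h(Y)$. By (2),
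$$\frac4D\langle Q,X\rangle=h(Y)-\langle P,X\rangle\ge\frac2D.$$
Take $G_2=\langle G,X\rangle Q/\langle Q,X\rangle$ and $G_1=G-G_2$. Then $\|G_2\|_*\le12.5\,\delta/D$, and (B.1) holds.

Run the method with every gradient replaced by $G$, and call its iterates $\mathbf W_t$. The momentum always equals $G$. Omitting any zero $G_i$, define
$$b_i=\|G_i\|_*,\qquad w_i=G_i/b_i,\qquad \mathcal S_i=\{\langle w_i,\mathbf W_t\rangle:t<T\}.$$
Clearly $|\mathcal S_2|\le T$. Local steps leave $\langle w_1,\mathbf W_t\rangle$ unchanged, so $|\mathcal S_1|\le2+T/p$. Let
$$f(\mathbf W)=\sum_i\psi_i(\langle w_i,\mathbf W\rangle),\qquad\psi_i(v)=\int_{-\infty}^v\max\Big\{0,\ b_i-\frac L2\operatorname{dist}(z,\mathcal S_i)\Big\}\,dz.$$
Each $\psi_i'$ is $L/2$-Lipschitz and $\|w_i\|_*=1$, so $f$ satisfies Assumption 1. Also $0\le\psi_i\le2|\mathcal S_i|b_i^2/L$, which gives $0\le f\le800\,\delta^2\Lambda/L=\Delta$.

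Finally, $\nabla f(\mathbf W_t)=G$ for all $t<T$. By induction, the $\mathbf W_t$ are the actual iterates on $f$, and all of their gradients have nuclear norm $\delta$. ∎

## C Proof of Theorem 4

Let $w=vv'^\top$, where $v\in\mathbb R^a$ and $v'\in\mathbb R^b$ are independent uniform unit vectors. For a linear map $P$ into a Euclidean space and an integer $l\ge1$,
$$\mathbb E\|Pw\|^{2l}\le\big((2l-1)!!\big)^2\Big(\frac{\|P\|_{\rm HS}^2}{ab}\Big)^l\le\Big(\frac{l\,\|P\|_{\rm HS}}{\sqrt{ab}}\Big)^{2l},\tag{C.1}$$
with equality for $l=1$. Here $\|P\|_{\rm HS}$ is the Hilbert–Schmidt norm.

To see this, let $\mathsf q$ be a positive semidefinite quadratic form on $\mathbb R^a$ and let $g$ be a Gaussian vector. Minkowski's inequality gives $\mathbb E\mathsf q(g)^l\le(2l-1)!!\,(\operatorname{tr}\mathsf q)^l$. Also $\mathbb E\mathsf q(g)^l=\mathbb E\|g\|^{2l}\,\mathbb E\mathsf q(v)^l\ge a^l\,\mathbb E\mathsf q(v)^l$. Applying the resulting bound first in $v$ and then in $v'$ gives (C.1).

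### C.1 Layouts Without Spare Storage

Scale so that $\sup_G\|X(G)\|_{\rm sp}=1$, and assume $D<\infty$. Replace each $\phi_m$ by its odd part. The new scheme is normalized, still has gain at least $\|G\|_*/D$, and satisfies $\phi_m(0)=0$. The map $G\mapsto(A_mG)_m$ must then be injective. Since $Ms\le ab$, it is bijective and $Ms=ab$.

Let $\Pi_mG$ be the matrix that agrees with $G$ on device $m$ and is zero on the other devices. The map $\Pi_m$ fixes an $s$-dimensional subspace, so $\|\Pi_m\|_{\rm HS}^2\ge s$. By locality,
$$1\ge\langle w,X(w)\rangle=\sum_m\langle\Pi_mw,X(\Pi_mw)\rangle\ge\frac1D\sum_m\|\Pi_mw\|_F.$$
For $\xi=\|\Pi_mw\|_F$, Hölder's inequality and (C.1) give
$$\mathbb E\xi\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\frac13\sqrt{\frac s{ab}}=\frac1{3\sqrt M}.$$
Taking expectations above gives $D\ge\sqrt M/3$. ∎

### C.2 LMO Schemes

For parts (b) and (c), restrict inputs and outputs to the top-left $n\times n$ corner. This preserves the hypotheses and the gains, so we may assume $a=b=n$. Let $\Gamma$ be an $n\times n$ Gaussian matrix. Lemma A.2 with $G=I$ and $k=n$ gives $\mathbb E\|\Gamma\|_*\ge n^{3/2}/4$.

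We use the following published result.

**Theorem (Talagrand, 1992).** *For every bounded set $\mathcal T$ of real symmetric matrices and every $\alpha>0$,*
$$\alpha\,(\log\mathcal N(\mathcal T,\alpha))^{1/4}\le C\,\mathbb E\sup_{X\in\mathcal T}|g^\top Xg|,$$
*where $g$ is a standard Gaussian vector.*

Write $h=\sum_mh_m$, where $h_m$ is the support function of $\mathcal T_m=A_m^*\mathcal K_m$. This set is origin-symmetric and spans at most $s$ dimensions. Let $S_m=\mathbb Eh_m(gg'^\top)$ for independent Gaussian vectors $g,g'$.

Apply Talagrand's theorem to the matrices $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ with $X\in\mathcal T_m$. It gives $\log\mathcal N(\mathcal T_m,\alpha)\le(CS_m/\alpha)^4$. At $\alpha_0=CS_ms^{-1/4}$, this bound equals $s$. For $\alpha\le\alpha_0$, covering each ball of radius $\alpha_0$ by (G3) gives $\log\mathcal N(\mathcal T_m,\alpha)\le s+s\log(3\alpha_0/\alpha)$. By (G4),
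$$\mathbb Eh_m(\Gamma)\le C'\int_0^{\alpha_0}\sqrt{s+s\log(3\alpha_0/\alpha)}\,d\alpha+C'\int_{\alpha_0}^\infty\frac{(CS_m)^2}{\alpha^2}\,d\alpha\le C''s^{1/4}S_m.$$
Sum over $m$ and use $h\le\|\cdot\|_*$:
$$\theta_n\,n^{3/2}/4\le\mathbb Eh(\Gamma)\le C''s^{1/4}\,\mathbb E\|gg'^\top\|_*\le C''s^{1/4}n.\qquad∎$$

### C.3 Arbitrary Local Rules

The idea is to add a rank-one spike to a Gaussian gradient. A large gain forces a steep initial response along the spike. Small shards force that response to be close to a low-degree polynomial on a long interval, and a bounded polynomial of this kind cannot be steep.

Assume $\theta_n>0$. If $A_mG=0$ for all $m$, then the gains at $G$ and $-G$ sum to zero, so $G=0$. Hence $Ms\ge n^2$. Let $P_m$ be the orthogonal projection onto the range of $A_m^*$. It has rank at most $s$, and $X_m(G)=X_m(P_mG)$. Put
$$l=\lceil2\log(2M\beta)\rceil,\qquad\rho=\frac{e\,l\sqrt s}n,\qquad\mathcal E=\{w:\ \max_m\|P_mw\|_F\le\rho\}.$$
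By (C.1) and Markov's inequality, $\Pr(w\notin\mathcal E)\le Me^{-2l}$. With $w$ independent of $\Gamma$, define
$$\varphi(\tau)=\mathbb E\big[\mathbf 1_{\mathcal E}(w)\,\langle X(\Gamma+\tau w),w\rangle\big].$$
Normalization gives $|\varphi|\le1$.

**Polynomial approximation.** For $\|y\|_F\le1$, the Gaussian likelihood ratio has the Hermite expansion
$$e^{\tau\langle y,\Gamma\rangle-\tau^2\|y\|_F^2/2}=\sum_{d\ge0}\tau^d\,\mathcal H_d(y),\qquad\mathbb E_\Gamma[\mathcal H_d(y)\mathcal H_{d'}(y')]=\mathbf 1_{d=d'}\frac{\langle y,y'\rangle^d}{d!}.$$
It converges in $L^2$, uniformly in $y$. Since $X_m(\Gamma+\tau w)=X_m(\Gamma+\tau P_mw)$, a change of measure gives $\varphi(\tau)=\sum_m\sum_d\kappa_{m,d}\tau^d$, where
$$\kappa_{m,d}=\mathbb E_\Gamma\big\langle X_m(\Gamma),\ \mathbb E_w[\mathbf 1_{\mathcal E}(w)\,\mathcal H_d(P_mw)\,w]\big\rangle.$$

Let $w'$ be an independent copy of $w$. We have $\|X_m\|_F^2\le\beta^2n$ and $\mathbb E\langle w,w'\rangle^2=n^{-2}$. For $d\ge1$, two applications of Cauchy–Schwarz followed by (C.1) give
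$$\begin{aligned}\kappa_{m,d}^2&\le\frac{\beta^2n}{d!}\,\mathbb E\big[\mathbf 1_{\mathcal E}(w)\mathbf 1_{\mathcal E}(w')\langle w,w'\rangle\langle P_mw,w'\rangle^d\big]\\&\le\frac{\beta^2}{d!}\Big(\mathbb E\big[\mathbf 1_{\mathcal E}(w)\langle P_mw,w'\rangle^{2d}\big]\Big)^{1/2}\le\frac{\beta^2}{d!}\Big(\frac{d\rho}n\Big)^d\le\beta^2\Big(\frac{e\rho}n\Big)^d.\end{aligned}$$

Set $\tau_0=\frac12\sqrt{n/(e\rho)}=n/(2e\sqrt l\,s^{1/4})$. Then $|\kappa_{m,d}|\tau_0^d\le\beta2^{-d}$. On $[-\tau_0,\tau_0]$, the degree-$l$ Taylor polynomial of $\varphi$ differs from $\varphi$ by at most $M\beta2^{-l}\le1$, so it is bounded by $2$. Bernstein's inequality states that a polynomial of degree at most $l$, bounded by $1$ on $[-1,1]$, has derivative at most $l$ at zero. Thus
$$\varphi'(0)\le2l/\tau_0=4e\,l^{3/2}s^{1/4}/n.\tag{C.2}$$

**The slope at zero.** The matrix $(I-P_m)\Gamma$ is centered and independent of $X_m(\Gamma)$. Therefore
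$$\varphi'(0)=\sum_m\mathbb E\big[\mathbf 1_{\mathcal E}\langle X_m(\Gamma),w\rangle\langle P_mw,\Gamma\rangle\big]=\mathbb E\big[\mathbf 1_{\mathcal E}\langle X(\Gamma),w\rangle\langle w,\Gamma\rangle\big].$$
Without the indicator, the last expectation equals $\mathbb E\langle X(\Gamma),\Gamma\rangle/n^2\ge\theta_n/(4\sqrt n)$.

By (C.1), the $L^4$ norm of $\langle X(\Gamma),w\rangle$ is at most $2/\sqrt n$. The $L^4$ norm of $\langle w,\Gamma\rangle$ is $3^{1/4}$. By Hölder's inequality, removing the indicator changes the expectation by at most $3\sqrt M e^{-l}/\sqrt n$. Combining this with (C.2) gives
$$\frac{\theta_n}4\le\frac{4e\,l^{3/2}s^{1/4}}{\sqrt n}+3\sqrt M\,e^{-l}.$$
Finally, $\sqrt Me^{-l}\le M^{-1/4}\le s^{1/4}/\sqrt n$, because $Ms\ge n^2$. This proves part (c). ∎
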